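# Scale-free Output Synchronization of Heterogeneous Multi-agent Systems subject to Unknown, Non-uniform Delays: A Sharp Capacity Bound for Linear Time-invariant Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much instability a continuous-time, finite-dimensional, linear time-invariant (LTI) controller can overcome through links with unknown, non-uniform constant delays. A scalar link whose delay is only known to lie in $[0,\bar\tau]$ has capacity $2/\bar\tau$, and these capacities add. Precisely, the real parts of the unstable poles must be weakly majorized by the capacities of the input links. The bound holds over any network of LTI relays, with $\bar\tau$ replaced by a shortest loop length. No capacity can be lowered when the shortest paths follow the link directions.

We also design scale-free protocols with feedforward precompensators for heterogeneous agents. The design assumes stabilizability, left-invertible minimum-phase local measurements and solvable regulator equations. It also needs $\bar\tau\omega_{\max}<2\pi$ on every link, where $\omega_{\max}$ is the highest undamped frequency of the agent and the target. For simple real unstable poles, majorization by 45% of the capacities is sufficient. For simple complex ones, our necessary and sufficient conditions on these poles differ by a factor 16 in the delays. With no exponentially unstable poles and one delay bound per agent, $\bar\tau\omega_{\max}<2\pi$ is necessary and sufficient.

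## 1 Introduction

A multi-agent system (MAS) is synchronized when local interactions bring all agents onto one trajectory. When the agents have different dynamics, their outputs must agree, and this requires a shared model of the trajectory [4]. Agents that measure part of their own state are called introspective. A protocol is called scale-free if it is designed without knowledge of the graph or of the number of agents.

Unknown input delays have mostly been treated for agents without exponentially unstable modes. Low-gain designs then work when $\bar\tau\omega_{\max}<\pi/2$, where $\bar\tau$ bounds the delays and $\omega_{\max}$ is the highest undamped frequency [2, 3]. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] carry this condition over to heterogeneous agents, which may be unstable. Their precompensator reads the local measurement without delay and removes the instability, so the delayed signal only has to steer a slow target model. This leaves open which agents can be synchronized when every feedback path is delayed, and how fast and slow paths combine.

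For a single loop, Middleton and Miller [6] showed that a real unstable pole $p$ limits the delay margin of every LTI controller to $2/p$, and that poles $\pm j\omega$ limit it to $2\pi/\omega$. Refinements for particular configurations appear in [7], and lower bounds are obtained by interpolation in [8, 9]. To our knowledge, no sharp bound accounts for all unstable poles and for several unequal delays.

Such bounds are familiar for noisy links, whose capacity must exceed the sum of the real parts of the unstable poles [11, 12]. For parallel noisy links the conditions take the form of majorization [13, 14]. In this paper we show that delay uncertainty obeys a law of the same kind.

- **A sharp capacity bound.** Suppose an LTI system is stabilized through scalar links for all delays in $[0,\bar\tau_k]$, with $\bar\tau_1\le\dots\le\bar\tau_m$. Then its unstable poles, ordered by decreasing real part, satisfy
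$$\operatorname{Re}p_1+\dots+\operatorname{Re}p_r<\sum_{k\le\min(r,m)}\frac{2}{\bar\tau_k}\qquad\text{for every }r.$$
Theorem 1 proves this for arbitrary LTI networks with both input and communication delays.
- **A scale-free design.** Under Assumption 1 below, and with $\bar\tau_k\omega_{\max}<2\pi$, a link can serve one real pole up to its full capacity. It can serve any number of distinct real poles whose sum is at most 90% of its capacity.
- **Exact thresholds.** Under Assumption 1, agents with no exponentially unstable modes and one delay bound each have threshold $2\pi$ in place of $\pi/2$. If $\omega_{\max}=0$ and the unstable poles are real, simple and no more numerous than the inputs, the infimal total capacity equals their sum.

Testing a controller against an all-pass filter is an idea from [6]. The new step is to embed such filters in a holomorphic family and apply the maximum principle to the closed-loop eigenvalues. We also borrow the time-shifting argument of clock synchronization [15], the conformal mapping approach to stability margins [16], and the reference generators of [4, 5].

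Time invariance is essential, since periodic controllers can tolerate any given bound on a constant delay [10]. We do not treat discrete time. In general, a gap remains between our necessary and sufficient conditions.

### Notations and definitions

We write $j=\sqrt{-1}$, and $\mathbb C_+$, $\overline{\mathbb C}_+$ for the open and closed right half planes. A rational function is *stable* if it has no poles in $\overline{\mathbb C}_+$. The real proper stable functions form a principal ideal domain $\mathcal R$ [20].

Eigenvalues are counted with multiplicity. The sum of the $r$ largest real parts of the eigenvalues of $M$ is denoted by $\sigma_r(M)$. A matrix is *cyclic* if it has one Jordan block per eigenvalue. For $R>0$ we put
$$\varphi_R(s)=\operatorname{Re}(s-R^2/s)=\Big(1-\frac{R^2}{|s|^2}\Big)\operatorname{Re}s\quad\text{if } s\in\mathbb C_+,\ |s|>R,$$
and $\varphi_R(s)=0$ otherwise. This function is continuous and subharmonic on $\mathbb C$.

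A communication graph has weights $a_{ij}\ge0$, with $a_{ij}>0$ for an edge from $j$ to $i$, and Laplacian $L$.

## 2 Problem Formulation

The agents are
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^zx_i, \tag{1}$$
where $u_i\in\mathbb R^{m_i}$ and $z_i$ is the local measurement. The network supplies
$$\zeta_i=\sum_j a_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_j a_{ij}(\eta_i-\eta_j), \tag{2}$$
where $\eta_i$ is produced by the protocol of agent $i$.

**Definition 1.** $\mathbb G^N$ is the set of weighted directed graphs on $N$ nodes that have a directed spanning tree.

The protocol sends a command $v_i\in\mathbb R^{m_i}$ over $m_i$ scalar links. The received signal $v_i^\tau$ has entries $v_{ik}(t-\tau_{ik})$. The constants $\tau_{ik}\in[0,\bar\tau_{ik}]$ are unknown, and the bounds $\bar\tau_{ik}>0$ are known. The precompensator and the protocol have the form
$$\dot\xi_i=A_{p,i}\xi_i+B_{p,i}v_i^\tau,\qquad u_i=C_{p,i}\xi_i+D_{p,i}v_i^\tau, \tag{3}$$
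$$\begin{aligned}\dot\chi_i&=A_{c,i}\chi_i+B_{c,i}\operatorname{col}(z_i,\zeta_i,\hat\zeta_i,v_i^\tau),\\ v_i&=F_{c,i}\operatorname{col}(\chi_i,z_i,\zeta_i,\hat\zeta_i),\qquad \eta_i=H_{c,i}\chi_i.\end{aligned} \tag{4}$$
The target is an observable pair $(\bar C,\bar A)$, where all eigenvalues of $\bar A$ lie on the imaginary axis.

**Problem 1.** Given a collection of agent models with delay bounds, find (3)–(4) for each model. The following must hold for every $N$, every choice of $N$ agents (repetitions allowed), every graph in $\mathbb G^N$ and all delays within the bounds.

- (a) For every solution there is a $w^0$ such that $y_i(t)-\bar Ce^{\bar At}w^0\to0$ for all $i$.
- (b) Every $w^0$ arises from some initial condition.
- (c) If $w^0=0$, the whole state tends to zero.

**Remark 1.** Requirements (b) and (c) exclude trivial synchronization and hidden instability. Unlike in [1], the precompensator cannot read $z_i$. If an undelayed local loop is available, we regard the compensated agent as (1).

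All conditions below concern one agent at a time, so we drop the index $i$.

**Definition 2.** Let $p_1,\dots,p_n$ be the eigenvalues of $A$ in $\mathbb C_+$, ordered by decreasing real part, and let $\mathcal H=\sum_l\operatorname{Re}p_l$. The *capacities* are $c_k=2/\bar\tau_k$, ordered so that $c_1\ge\dots\ge c_m$. We set $c_k=0$ for $k>m$. Let $\mathcal W$ be the set of real $\omega$ for which $j\omega$ is an eigenvalue of $A$ or $\bar A$, and let $\omega_{\max}=\max\mathcal W$.

**Solvability Condition 1 (necessary).** *If Problem 1 is solvable, then every agent satisfies*
$$\sum_{l\le r}\operatorname{Re}p_l<\sum_{k\le r}c_k\qquad(1\le r\le n), \tag{5}$$
$$\sum_l\varphi_R(p_l)\le\sum_{k\le q}c_k\qquad(0\le q\le m,\ R>0,\ R\ge\pi c_{q+1}), \tag{6}$$
$$\omega_{\max}\min_k\bar\tau_k<2\pi. \tag{7}$$

The next assumption is used only for the design.

**Assumption 1.**

1. $(A,B)$ is stabilizable.
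2. $\begin{pmatrix}sI-A&-B\\ C^z&0\end{pmatrix}$ has full column rank for all $s\in\overline{\mathbb C}_+$.
3. The equations $\Pi\bar A=A\Pi+B\Gamma$ and $C\Pi=\bar C$ have a solution $(\Pi,\Gamma)$.

Item 2 holds, for example, if the state is measured and $B$ has full column rank. Item 3 holds for right-invertible agents with no invariant zero at an eigenvalue of $\bar A$.

**Solvability Condition 2 (sufficient).** *Suppose every agent satisfies Assumption 1 and*
$$\omega_{\max}\max_k\bar\tau_k<2\pi. \tag{8}$$
*Suppose also that the part $A^+$ of $A$ with spectrum in $\mathbb C_+$ is similar to $\operatorname{diag}(X_1,\dots,X_m)$, where each $X_k$ is real and cyclic, or empty, and*
$$\sum_{p\text{ eigenvalue of }X_k}\arg\big(\sqrt3\,c_k+jp\big)<\frac\pi6\qquad(1\le k\le m), \tag{9}$$
*with arguments in $(0,\pi)$. Then Problem 1 is solvable.*

The following corollary compares the two conditions. Put $\kappa=\pi/(2\sqrt3)\approx0.907$.

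**Corollary 1.** *Let every agent satisfy Assumption 1 and have simple eigenvalues $p_l$. Each condition below is imposed on every agent.*

1. *If $n=0$ and the links of the agent have a common bound $\bar\tau$, then Problem 1 is solvable if and only if $\bar\tau\omega_{\max}<2\pi$.*
2. *If the $p_l$ are real and (8) holds, then each of the following is sufficient:*
   - *(i) $n\le m$ and $p_l<c_l$ for all $l$;*
   - *(ii) $\sum_{l\le r}p_l\le\frac\kappa2\sum_{k\le r}c_k$ for $1\le r\le n$;*
   - *(iii) $\mathcal H+(m-1)p_1\le\kappa\sum_kc_k$.*
3. *If the $p_l$ are real and $\omega_{\max}=0$, then the infimum of $\sum_kc_k$ over the delay bounds that make Problem 1 solvable lies in $[\mathcal H,\mathcal H/\kappa]$. It equals $\mathcal H$ if $n\le m$.*
4. *For real or complex $p_l$, consider the condition*
$$\sum_{|p_l|\ge R}\operatorname{Re}p_l\le\sum_{\gamma c_k\ge R}\gamma c_k\qquad\text{for all }R>0. \tag{10}$$
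*It is necessary with $\gamma=4$. Together with (8), it is sufficient with $\gamma=1/4$.*

These statements are proved in Sections 3 and 4.

## 3 Capacity of Delayed Links

### 3.1 Networks with input and communication delays

Consider finitely many real LTI subsystems, at nodes $0,1,\dots,J$, joined by finitely many directed links. Link $e$ runs from node $e^-$ to node $e^+$. Parallel links and self-loops are allowed. The dynamics are
$$\dot x_i(t)=A_ix_i(t)+\sum_{e:\,e^+=i}G_e\,x_{e^-}(t-\tau_e),\qquad 0\le\tau_e\le\bar\tau_e. \tag{11}$$
Here $\bar\tau_e=0$ is allowed. Node $0$ contains the plant. The other nodes may be controllers, relays or other agents.

The links ending at node $0$ are called *input links*. Input link $e$ carries $m_e$ scalar signals, meaning that $\operatorname{rank}G_e\le m_e$. The other links may have any rank.

Let $d(i)$ be the distance from $0$ to $i$ along the non-input links, with lengths $\bar\tau_e$ and directions ignored. We assume these distances are finite. The *loop length* of an input link is $d_e=d(e^-)+\bar\tau_e$, which we assume positive. List each number $2/d_e$ exactly $m_e$ times as $c_1\ge\dots\ge c_m$, and set $c_k=0$ for $k>m$.

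**Theorem 1.** *If (11) is asymptotically stable for all delays within the bounds, then the eigenvalues of $A_0$ in $\mathbb C_+$ satisfy (5).*

*Conversely, suppose every $d(i)$ is attained by a directed path from node $0$. Then for any numbers $0<p_k<c_k$, $k\le m$, there is a system (11) on the same network that is stable for all these delays and whose $A_0$ has $p_1,\dots,p_m$ among its eigenvalues.*

In such a network, the supremum of the total instability that can be controlled is therefore exactly $\sum_e2m_e/d_e$. Multiple paths, return links and LTI processing at the relays cannot raise it above the value given by shortest-path routing.

*Proof.* The bound is proved in three steps, and the converse in a fourth.

**Step 1: moving the uncertainty to the input links.** Let $\mathcal F$ be the set of nondecreasing 1-Lipschitz functions $f$ on $[0,\infty)$ with $f(0)=0$. Given $f\in\mathcal F$, choose
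$$\tau_e=\begin{cases}h_e+f(d(e^+))-f(d(e^-))&\text{on non-input links},\\ f(d_e)-f(d(e^-))&\text{on input links},\end{cases}$$
where $h_e=\max\{0,d(e^-)-d(e^+)\}$. In the first case $0\le\tau_e\le|d(e^+)-d(e^-)|\le\bar\tau_e$. In the second case $0\le\tau_e\le\bar\tau_e$.

Conjugate the characteristic matrix of (11) by the block diagonal matrix with blocks $e^{sf(d(i))}I$. The determinant is unchanged. The non-input delays become the constants $h_e$, and the input delays become $f(d_e)$.

If the exponentials in this determinant are replaced by any numbers of modulus at most one, it can vanish only for $s$ in a fixed disc. The vectors $(f(d_e))_e$ form a compact set. Hence, for one large integer $\nu$, we may replace each $e^{-sh_e}$ by $(1+sh_e/\nu)^{-\nu}$ without creating a zero in $\overline{\mathbb C}_+$ for any $f$.

Realize these stable filters in state space, and split each input link into its $m_e$ scalar signals. With $d_k=2/c_k$, we obtain matrices $\mathsf A,\mathsf B,\mathsf K$ such that
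$$\Phi(s,Z):=\det(sI-\mathsf A-\mathsf BZ\mathsf K)\ne0\quad\text{for } s\in\overline{\mathbb C}_+,\ Z=\operatorname{diag}\big(e^{-sf(d_k)}\big),\ f\in\mathcal F. \tag{12}$$
Only input links enter node $0$, so $\mathsf A$ is block triangular with $A_0$ as a diagonal block.

**Step 2: a holomorphic family of test systems.** Let $\mathsf C=\operatorname{diag}(c_1,\dots,c_m)$. For $\alpha\in\overline{\mathbb C}_+$ define
$$\rho=\frac{1-\alpha}{1+\alpha},\qquad M(\alpha)=\begin{pmatrix}\mathsf A-\rho\mathsf B\mathsf K&2\rho\mathsf B\mathsf C\\ \mathsf K&(\alpha-1)\mathsf C\end{pmatrix}.$$
We claim that $M(\alpha)$ is Hurwitz when $\alpha$ is imaginary. For such $\alpha$, the all-pass functions of Lemma 2 give
$$Z_\alpha(s):=\operatorname{diag}\big(\Delta_{1+\alpha}(s/c_k)\big)=\rho\big[2\mathsf C(sI+(1-\alpha)\mathsf C)^{-1}-I\big].$$
A Schur complement yields
$$\det(sI-M(\alpha))=\det(sI+(1-\alpha)\mathsf C)\,\Phi(s,Z_\alpha(s)). \tag{13}$$

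Let $\lambda\in[0,1]$ and $\omega\ne0$. Then
$$Z_\alpha(j\lambda\omega)=\operatorname{diag}\big(e^{-j\omega f(d_k)}\big),\qquad f(d)=\delta_{1+\alpha}(\lambda\omega d/2)/\omega.$$
Lemma 2 gives $0\le f'\le1$, so $f\in\mathcal F$. Also $Z_\alpha(0)=I$. By (12), the function $\Phi(s,Z_\alpha(\lambda s))$ has no imaginary zeros for any $\lambda$, and has no zeros in $\overline{\mathbb C}_+$ for $\lambda=0$. By Lemma 1 it has none for $\lambda=1$. The claim follows from (13).

**Step 3: the maximum principle.** Define
$$\psi(\alpha)=\sigma_r(M(\alpha))-(c_1+\dots+c_r)\operatorname{Re}\alpha.$$
This function is continuous on $\overline{\mathbb C}_+$. Away from a discrete set, the eigenvalues of $M(\alpha)$ are locally holomorphic, so $\psi$ is locally a maximum of finitely many harmonic functions. Isolated points are removable for continuous subharmonic functions [17]. Thus $\psi$ is subharmonic on $\mathbb C_+$.

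Ky Fan's inequality states that $\sigma_r(M)\le\sigma_r((M+M^*)/2)$ [18]. Since $|\rho|\le1$, the matrix $M(\alpha)-\alpha\operatorname{diag}(0,\mathsf C)$ is bounded on $\overline{\mathbb C}_+$. Therefore
$$\sigma_r(M(\alpha))\le(c_1+\dots+c_r)\operatorname{Re}\alpha+\text{const}. \tag{14}$$

So $\psi$ is bounded above, and by Step 2 it is negative on the imaginary axis. The Phragmén–Lindelöf principle [17] gives $\psi\le0$, and the strong maximum principle gives $\psi(1)<0$. Finally,
$$M(1)=\begin{pmatrix}\mathsf A&0\\ \mathsf K&0\end{pmatrix},$$
whose eigenvalues include those of $A_0$. This proves (5).

**Step 4: sharpness.** For a single real pole, (9) reads $p_k<c_k$. Lemma 3 with delay bound $d_k$ gives $S_k$ and $T_k$ with $S_k(p_k)=0$. Place at node $0$ a minimal realization of each $-T_k/S_k$, which has the pole $p_k$.

Send its output along a shortest directed path and back through the corresponding input link. At each intermediate node use a filter $1/(1+\varepsilon s)$. The $m$ loops are decoupled, and loop $k$ has total delay $\tau\in[0,d_k]$. Its characteristic function is a Hurwitz polynomial times
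$$S_k+e^{-s\tau}(1+\varepsilon s)^{-h}T_k,$$
where $h$ is the number of intermediate nodes. For small $\varepsilon$ this has no zeros in $\overline{\mathbb C}_+$, by Step 4 in the proof of Lemma 3. ∎

### 3.2 Fast modes and slow links

When the delays of the input links vary independently, fast modes must be served by fast links.

**Theorem 2.** *Let $c_1\ge\dots\ge c_m>0$ and $\operatorname{rank}G_k\le1$. Suppose that*
$$\dot{\mathsf x}(t)=\mathsf A\mathsf x(t)+\sum_{k=1}^mG_k\mathsf x(t-\tau_k) \tag{15}$$
*is asymptotically stable for all $\tau_k\in[0,2/c_k]$. Then the eigenvalues of $\mathsf A$ satisfy (6), and those in $\overline{\mathbb C}_+$ have modulus less than $\pi c_1$.*

*Proof.* Factor the $G_k$ so that the characteristic function is $\Phi(s,\operatorname{diag}(e^{-s\tau_k}))$. Fix $q$ and $R$ as in (6). Let $M_q(\alpha)$ be the matrix $M(\alpha)$ formed from the first $q$ links only.

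Take an imaginary $\alpha$ and a point $a\in\mathbb C_+$ with $|a|\ge R$. Insert $\Delta_{1+\alpha}(s/c_k)$ in the links $k\le q$, and $\Delta_a(s)$ in the links $k>q$. For $k>q$ we have $2\pi/|a|\le2/c_k$. By Lemma 2, at each frequency every inserted filter therefore coincides with a delay within its bound. This remains true when $s$ is replaced by $\lambda s$ in the filters.

As in Step 2 above, the resulting determinant has no zeros in $\overline{\mathbb C}_+$. Evaluate it at $s=a$, where $\Delta_a$ vanishes. By (13), $a$ is not an eigenvalue of $M_q(\alpha)$.

Let $\Psi(\alpha)$ be the sum of $\varphi_R$ over the eigenvalues of $M_q(\alpha)$. We have shown that $\Psi$ vanishes on the imaginary axis. It is continuous, and subharmonic by the argument of Step 3. Since $\varphi_R(s)\le\max(0,\operatorname{Re}s)$, inequality (14) shows that
$$\Psi(\alpha)-(c_1+\dots+c_q)\operatorname{Re}\alpha$$
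is bounded above. It is therefore nonpositive, and its value at $\alpha=1$ gives (6).

For $q=0$ and $R=\pi c_1$, we showed above that $\mathsf A$ has no eigenvalue $a\in\mathbb C_+$ with $|a|\ge\pi c_1$. By compactness, the hypothesis also holds for $\mathsf A+\varepsilon I$ with small $\varepsilon>0$. Applying the conclusion to this matrix covers the imaginary eigenvalues. ∎

### 3.3 Proof of Solvability Condition 1

Take two copies of an agent, a root and a follower, joined by one edge. If the root is at rest, then $w^0=0$, and (c) shows that the follower's closed loop is asymptotically stable.

This loop has the form (15) with $\mathsf x=\operatorname{col}(x,\xi,\chi)$. When $v^\tau$ is removed, the pair $(x,\xi)$ is autonomous and so is $\xi$. Hence the eigenvalues of $\mathsf A$ include those of $A$. Theorem 1, for one node with $m$ self-loops, gives (5). Theorem 2 gives (6).

Theorem 2 also gives (7) once we show that each eigenvalue $j\omega\ne0$ of $\bar A$ is an eigenvalue of $\mathsf A$. Give the root zero delays. By (b) it has a nonzero complex solution proportional to $e^{j\omega t}$. By (c) the output $\bar ye^{j\omega t}$ of this solution is nonzero.

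Give all links of the follower the same delay $\tau\le\min_k\bar\tau_k$, and put $Z=e^{-j\omega\tau}$. The follower's steady-state amplitude is
$$\Big(j\omega I-\mathsf A-Z\sum_kG_k\Big)^{-1}(g_0+Zg_1)$$
for fixed vectors $g_0,g_1$, where $g_0$ has zero $(x,\xi)$ components. By (a), the corresponding output equals $\bar y$ on an arc of values of $Z$. It therefore equals $\bar y$ as a rational function of $Z$.

If $j\omega I-\mathsf A$ were invertible, setting $Z=0$ would give $x=0$ and so $\bar y=0$, a contradiction. ∎

**Remark 2.** If the links of an agent have equal bounds, the proofs of (5) and (7) use only equal delays. These conditions therefore also apply to the model of [1], which has one delay per agent.

## 4 Protocol Design

### Architecture of the protocol

Assume the hypotheses of Solvability Condition 2. The design has two modules.

1. The precompensator assigns the modes of $X_k$ to link $k$.
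2. The collaborative protocol synchronizes copies of the target and closes one scalar loop through each link.

### 4.1 Designing precompensators

Choose coordinates in which $A=\operatorname{diag}(A^+,A^-)$, $B=\operatorname{col}(B^+,B^-)$ and $A^+=\operatorname{diag}(X_1,\dots,X_m)$. Let $b_k$ be a cyclic vector of $X_k$. Put $\hat B=\operatorname{diag}(b_1,\dots,b_m)$, with a zero column for each empty block.

Make $\mathbb R^n$ an $\mathcal R$-module by letting $f$ act as $f(A^+)$. With $\mathbf e_k$ the unit vectors, consider the homomorphisms $\mathcal R^m\to\mathbb R^n$ given by
$$E(f)=\sum_kf_k(A^+)B^+\mathbf e_k,\qquad \hat E(f)=\sum_kf_k(A^+)\hat B\mathbf e_k.$$
Both are onto, by controllability. Their kernels thus have isomorphic quotients, and hence the same Smith form. So there is a matrix $U$, invertible over $\mathcal R$, with $U\ker\hat E=\ker E$.

We take for (3) a realization of $U$ with $A_p$ Hurwitz.

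The matrix $(sI-A^+)^{-1}(f_k(s)I-f_k(A^+))$ is analytic in $\mathbb C_+$. Hence $E(f)=0$ implies that $(sI-A^+)^{-1}B^+f$ is stable. If $S_k\in\mathcal R$ and $S_k(X_k)=0$, then $S_k\mathbf e_k\in\ker\hat E$. For such functions, therefore,
$$(sI-A^+)^{-1}B^+U\operatorname{diag}(S_1,\dots,S_m)\quad\text{is stable}. \tag{16}$$

### 4.2 Designing collaborative protocols

Choose $F$ with $A+BF$ Hurwitz, and put
$$\mathcal M=I+F(sI-A-BF)^{-1}B,\qquad \mathcal N=C^z(sI-A-BF)^{-1}B.$$
The standard identities are
$$P:=C^z(sI-A)^{-1}B=\mathcal N\mathcal M^{-1},\qquad \mathcal M^{-1}=I-F(sI-A)^{-1}B,$$
$$\det\mathcal M=\frac{\det(sI-A)}{\det(sI-A-BF)}.$$
By Assumption 1.2, $\mathcal N$ has full column rank on $\overline{\mathbb C}_+$. Its Smith form gives a real stable left inverse $\mathcal N^\dagger$, possibly improper.

Fix $\nu\ge\dim A+\dim\bar A$ such that $s^{-\nu}\mathcal N^\dagger$ is strictly proper. By (8) and (9), Lemma 3 applies to each link, with the matrix $X_k$, the set $\mathcal W$ and this $\nu$. Put $\mathsf S=\operatorname{diag}(S_k)$ and $\mathsf T=I-\mathsf S$. By (16) and the imaginary zeros of $\mathsf S$, the matrix
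$$H=(sI-A)^{-1}BU\mathsf S$$
is stable. It vanishes to order at least $\dim\bar A$ at the eigenvalues of $\bar A$.

Define
$$V=\mathcal M^{-1}U\mathsf S=U\mathsf S-FH,$$
$$Y=\mathcal M^{-1}U\mathsf TU^{-1}\mathcal M\mathcal N^\dagger=(I-VU^{-1}\mathcal M)\mathcal N^\dagger.$$
The right-hand expressions show that $V$ and $Y$ are stable. The middle ones show that $V(\infty)=U(\infty)$ is invertible and that $Y$ is strictly proper. Write
$$(V\ \ Y)=(U(\infty)\ \ 0)+C_K(sI-A_K)^{-1}(B_V\ \ B_Y)$$
with $A_K$ Hurwitz. The protocol of the agent is
$$\begin{aligned}\dot w&=\bar Aw-\hat\zeta,&\eta&=w,\\ \dot{\hat x}&=A_K\hat x+B_Vv+B_Y(z-C^z\Pi w),\qquad&v&=-U(\infty)^{-1}C_K\hat x.\end{aligned} \tag{17}$$
It does not need to measure the delayed command.

**Theorem 3.** *Under the hypotheses of Solvability Condition 2, the precompensators $U$ and the protocols (17) solve Problem 1.*

*Proof.* **Step 1: the network.** The stacked states $w_i$ evolve by $e^{-Lt}\otimes e^{\bar At}$. Since the graph has a spanning tree, $e^{-Lt}$ converges exponentially to a stochastic matrix with equal rows. Meanwhile $e^{\bar At}$ grows at most polynomially. Thus $w_i-e^{\bar At}w^0$ and $\hat\zeta_i$ decay exponentially, where $w^0$ is a convex combination of the $w_i(0)$. Every $w^0$ occurs.

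**Step 2: local stability.** The error $\tilde x=x-\Pi w$ satisfies
$$\dot{\tilde x}=A\tilde x+B(u-\Gamma w)+\Pi\hat\zeta.$$
In transfer function notation, $u=UZv$ and $Vv=-YC^z\tilde x$, where $Z=\operatorname{diag}(e^{-s\tau_k})$.

Up to a nonzero constant, the characteristic function of this loop is
$$\det(sI-A)\det(sI-A_p)\det(sI-A_K)\det(V+YPUZ).$$
Since $V+YPUZ=\mathcal M^{-1}U(\mathsf S+\mathsf TZ)$, it equals
$$\det(sI-A-BF)\det(sI-A_p)\det(sI-A_K)\,\det U\,\prod_k\big(S_k+e^{-s\tau_k}T_k\big).$$
No factor vanishes in $\overline{\mathbb C}_+$, so the loop is exponentially stable. If $w^0=0$, all its inputs decay, and hence so does the whole state.

**Step 3: tracking.** The transfer matrix from a disturbance added to $u$ to the error $\tilde x$ is
$$H(\mathsf S+\mathsf TZ)^{-1}U^{-1}.$$
It vanishes to order at least $\dim\bar A$ at each eigenvalue of $\bar A$. The steady-state response to $-\Gamma e^{\bar At}w^0$ is therefore zero, and the remaining inputs decay exponentially. Hence $\tilde x\to0$ and $y-\bar Ce^{\bar At}w^0\to0$. This proves (a)–(c). ∎

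**Remark 3.** If all links of an agent have the same delay, then $U$ commutes with it and can be moved into the protocol.

### 4.3 Proof of Corollary 1

Part 1 follows from (7) and (8). For the other parts, note that the $p_l$ are simple. Any assignment of them to links that keeps conjugates together therefore gives real cyclic blocks $X_k$.

*Part 2.* For real poles, (9) reads $\sum\arctan(p/(\sqrt3c_k))<\pi/6$. It holds for a single pole $p<c_k$, which proves (i). It also holds whenever the poles on link $k$ have sum at most $\kappa c_k$.

Place the poles in decreasing order, respecting these budgets. If $p_r$ fits on no link, then
$$\sum_{l<r}p_l+qp_r>\kappa\sum_{k\le q}c_k\qquad(1\le q\le m).$$
Taking $q=m$ contradicts (iii). Taking $q=\min(r,m)$ contradicts (ii), because each of the two terms on the left is at most $\sum_{l\le r}p_l$.

*Part 3.* The lower bound is (5). For the upper bound, put all poles on one link of capacity $\mathcal H/\kappa$. If $n\le m$, instead give each pole its own link, of capacity slightly above that pole. Unused links may have arbitrarily small capacity.

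*Part 4.* For necessity, let $q$ be the number of links with $4c_k\ge R$. Apply (6) with radius $\pi R/4$, and use $1-\pi^2/16>1/4$.

For sufficiency, place the real poles and conjugate pairs in order of decreasing modulus. Call the sum of the real parts on a link its load. When an item of modulus $R$ is reached, (10) provides a link with $c_k/4\ge R$ whose load is less than $c_k/4$. Place the item there.

In the end, link $k$ has load less than $3c_k/4$, and its poles have modulus at most $c_k/4$. The left side of (9) is then at most
$$\sum\frac{\operatorname{Re}p}{\sqrt3c_k-|p|}\le\frac{3/4}{\sqrt3-1/4}<0.51<\frac\pi6.\qquad∎$$

## 5 Numerical Examples

**Case 1.** Take the five agents and the target of [1, Section 4], with one delay bound per agent and no undelayed local feedback. Assumption 1 holds and $\omega_{\max}=1$.

Agents 1, 2 and 4 have nilpotent state matrices. Agents 3 and 5 have characteristic polynomial $s^5-4s^3-3s^2-2s-1$, whose only root in $\overline{\mathbb C}_+$ is $p\approx2.384$. Problem 1 is therefore solvable exactly when the bounds of agents 1, 2 and 4 are below $2\pi$ and those of agents 3 and 5 are below $2/p\approx0.839$.

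**Case 2.** Let an agent satisfying Assumption 1, with $\omega_{\max}=0$, have one input and unstable poles $1,2,\dots,10$. The single-pole bound gives $\bar\tau<0.2$. Condition (5) gives $\bar\tau<2/55\approx0.0364$. The design works up to $\bar\tau=2\kappa/55\approx0.0330$.

**Case 3.** Let such an agent have three inputs and unstable poles $3,2,1$. The bounds $(0.6,\,0.95,\,1.9)$ are feasible by Corollary 1.2(i). The bounds $(0.6,\,1.25,\,1.25)$ give a larger total capacity, but they are infeasible because (5) fails at $r=2$.

## 6 Appendix

### 6.1 Stability of delayed systems

A linear retarded system is asymptotically stable if and only if its characteristic function has no zeros in $\overline{\mathbb C}_+$. It is then exponentially stable [21]. The next lemma is a standard consequence of the argument principle.

**Lemma 1.** *Let $F_\lambda(s)$ be continuous in $(\lambda,s)\in[0,1]\times\overline{\mathbb C}_+$ and analytic in $s\in\mathbb C_+$. If its zeros are uniformly bounded and never imaginary, then their number is independent of $\lambda$.*

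**Lemma 2.** *For $a\in\mathbb C_+$ let $\Delta_a(s)=\dfrac{1-s/a}{1+s/\bar a}$. Then $|\Delta_a|\le1$ on $\overline{\mathbb C}_+$, and $\Delta_a(j\omega)=e^{-j\delta_a(\omega)}$, where $\delta_a(0)=0$ and*
$$0<\delta_a'(\omega)\le\frac2{\operatorname{Re}a},\qquad 0<\frac{\delta_a(\omega)}\omega\le\frac{2\pi}{|a|}\quad(\omega\ne0).$$

*Proof.* The function is a Blaschke factor, and differentiation gives $\delta_a'(\omega)=2\operatorname{Re}a/|a-j\omega|^2$.

Moreover, $|\delta_a(\omega)|$ is twice the angle at $a$ in the triangle with vertices $0$, $j\omega$ and $a$. This angle is less than $\pi$, which suffices when $|\omega|\ge|a|$. Otherwise it is at most $\arcsin(|\omega|/|a|)\le\pi|\omega|/(2|a|)$. ∎

### 6.2 Design for a single link

**Lemma 3.** *Let $c=2/\bar\tau$. Let $X$ be real and cyclic, or empty, with spectrum in $\mathbb C_+$ satisfying (9) for the capacity $c$. Let $\mathcal W\subset(-\pi c,\pi c)$ be finite and symmetric, and let $\nu\ge1$. Then there is $S\in\mathcal R$ such that, with $T=1-S$:*

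1. *$S(X)=0$, $S$ vanishes to order at least $\nu$ on $j\mathcal W$, and $T=O(s^{-\nu})$ at infinity;*
2. *$S+e^{-s\tau}T\ne0$ for all $s\in\overline{\mathbb C}_+$ and $\tau\in[0,\bar\tau]$.*

*Proof.* If $X$ is empty, start at Step 3 with $S=1$.

**Step 1: a norm bound.** Choose a cyclic vector $b$. Normalizing the Gramian of $(-X,b)$, we may assume that $X+X^T=bb^T$. Put $\Omega=\sqrt3c$ and
$$Q_\lambda=\Omega^2I-\lambda^2X^TX,\qquad D_\lambda=Q_\lambda-c\lambda bb^T.$$
We claim that $D_1\succ0$. Otherwise let $\lambda_*\in(0,1]$ be the first value at which $D_\lambda$ is singular. The matrix
$$Q_\lambda+j\Omega\lambda bb^T=(\Omega I+j\lambda X^T)(\Omega I+j\lambda X) \tag{18}$$
is invertible. For $0<\lambda\le\lambda_*$ we have $Q_\lambda\succeq c\lambda bb^T$, so a null vector of $Q_\lambda$ would be a null vector of (18). Hence $Q_\lambda\succ0$.

Put $\beta_\lambda=\lambda b^TQ_\lambda^{-1}b$. Taking determinants in (18) gives
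$$\det Q_\lambda\,(1+j\Omega\beta_\lambda)=\prod_p(\Omega+j\lambda p)^2,$$
where $p$ runs over the eigenvalues of $X$. Following the arguments continuously from $\lambda=0$, we get
$$\arctan(\Omega\beta_\lambda)=2\sum_p\arg(\Omega+j\lambda p).$$
The right side increases with $\lambda$, so it is less than $\pi/3$ by (9). But singularity of $D_{\lambda_*}$ means $\beta_{\lambda_*}=1/c$, which makes the left side equal to $\pi/3$. This contradiction proves the claim.

Since $(3cI-X)^T(3cI-X)-4X^TX=3D_1$, the matrix $3cI-X$ is invertible and
$$\|2X(3cI-X)^{-1}\|<1.$$

**Step 2: the unstable poles.** Put $\mu(s)=(s+\varepsilon)(1+\varepsilon s)$ and $g=2\mu/(3c-s)$. For small $\varepsilon>0$ we have $\|g(X)\|<1$.

We use the Nevanlinna–Pick theorem in the following form [19]. For a controllable pair $(X,b)$ with the spectrum of $X$ in $\mathbb C_+$, there is $\theta_0\in\mathcal R$ with $\|\theta_0\|_\infty<1$ and $\theta_0(X)=g(X)$ if the solution $W$ of
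$$XW+WX^T=bb^T-g(X)bb^Tg(X)^T$$
is positive definite. Here $W=I-g(X)g(X)^T\succ0$.

Let $\theta=s\theta_0/\mu$. Then $\theta$ is strictly proper, $\theta(0)=0$ and $\|\theta\|_\infty<1$. Define
$$S=\frac{2s-(3c-s)\theta}{2s(1+\theta+\theta^2)},\qquad T=1-S=\frac{\theta\,(3c+s+2s\theta)}{2s(1+\theta+\theta^2)}.$$
Both belong to $\mathcal R$, and $T$ is strictly proper. Since $S=(1-\theta_0/g)/(1+\theta+\theta^2)$, we have $S(X)=0$.

With $\vartheta=e^{-s\tau/2}\theta$, direct expansion gives
$$(1+\theta+\theta^2)(S+e^{-s\tau}T)=1+\gamma\vartheta+\vartheta^2,\qquad \gamma(s)=\cosh\frac{s\tau}2-\frac{3c}s\sinh\frac{s\tau}2.$$
On the imaginary axis, with $y=|\omega|\tau/2$,
$$\gamma(j\omega)=\cos y-3\,\frac\tau{\bar\tau}\,\frac{\sin y}y.$$
This is a convex combination of $\cos y$ and $\cos y-3(\sin y)/y$. The latter is at most $1+3/\pi<2$. It is at least $-2$ by the classical inequality $3\sin y\le y(2+\cos y)$, which follows from
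$$\frac d{dy}\Big(y-\frac{3\sin y}{2+\cos y}\Big)=\frac{(1-\cos y)^2}{(2+\cos y)^2}\ge0.$$

Thus $\gamma(j\omega)\in[-2,2]$, and both roots of $1+\gamma(j\omega)x+x^2$ lie on the unit circle. For $\lambda\in[0,1]$, the function $1+\lambda\gamma\vartheta+\lambda^2\vartheta^2$ therefore has no imaginary zeros. It tends to $1$ as $|s|\to\infty$ in $\overline{\mathbb C}_+$, uniformly in $\lambda$. Lemma 1 gives property 2.

Whenever property 2 holds and $T$ is strictly proper, compactness gives
$$\inf\big\{|S+e^{-s\tau}T|:\ s\in\overline{\mathbb C}_+,\ 0\le\tau\le\bar\tau\big\}>0. \tag{19}$$

**Step 3: the imaginary zeros.** We add these one frequency at a time. Let $\omega_0\in\mathcal W$ be positive, and put
$$\mathcal D=\{\sigma\in\mathbb C:\ \sigma+e^{-j\omega_0\tau}(1-\sigma)\ne0\text{ for }0\le\tau\le\bar\tau\}.$$
Its complement consists of the points $\frac12+\frac j2\cot(\omega_0\tau/2)$ with $0<\tau\le\bar\tau$. Since $\omega_0\bar\tau<2\pi$, this is a closed ray.

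The domain $\mathcal D$ contains $0$ and $\sigma_0=S(j\omega_0)$. Composing the Koebe function with an affine map and a disc automorphism gives a rational conformal map $\mathcal K$ from the unit disc onto $\mathcal D$ with $\mathcal K(0)=0$. Let $x_0=\mathcal K^{-1}(\sigma_0)$ and $\beta(s)=(s/(s+1))^\nu$, and put
$$\phi=\mathcal K(x_0\beta)/\sigma_0\quad\text{if }\sigma_0\ne0,\qquad \phi=\beta\quad\text{if }\sigma_0=0.$$
Then $\phi$ is stable, vanishes to order $\nu$ at $0$, and satisfies $\phi(\infty)=1$. On $\overline{\mathbb C}_+$, the values of $\sigma_0\phi$ lie in a compact subset of $\mathcal D$.

Let $\bar\phi$ be $\phi$ with conjugated coefficients, and replace $S$ by
$$S_\varepsilon(s)=S(s)\,\phi\Big(\frac{s-j\omega_0}\varepsilon\Big)\,\bar\phi\Big(\frac{s+j\omega_0}\varepsilon\Big)\in\mathcal R.$$
This keeps all zeros of $S$ in $\overline{\mathbb C}_+$, adds the required ones at $\pm j\omega_0$, and keeps the value $1$ at infinity.

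Suppose property 2 fails at points $(s_l,\tau_l)$ along a sequence $\varepsilon_l\to0$. Pass to a subsequence on which $\tau_l$ converges and $s_l$ has a limit, possibly infinite.

- If this limit is not $\pm j\omega_0$, then $S_{\varepsilon_l}(s_l)-S(s_l)\to0$, which contradicts (19).
- If it is $j\omega_0$, then $S_{\varepsilon_l}(s_l)$ accumulates at a point of $\mathcal D$, which contradicts the definition of $\mathcal D$. The limit $-j\omega_0$ is symmetric.

So property 2 holds for small $\varepsilon$. For $\omega_0=0$ we have $\mathcal D=\mathbb C$, and the same argument applies with the single factor $\beta(s/\varepsilon)$.

**Step 4: roll-off.** Let $\psi=(1+\varepsilon s)^{-h}$ for a fixed integer $h\ge0$. Since $T$ is strictly proper, $\|(1-\psi)T\|_\infty\to0$ as $\varepsilon\to0$. By (19), for small $\varepsilon$ the function $S+e^{-s\tau}\psi T$ is bounded away from zero on $\overline{\mathbb C}_+$, uniformly in $\tau\in[0,\bar\tau]$.

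Take $h=\nu$ and replace $(S,T)$ by $(S,\psi T)/(S+\psi T)$. This pair has all the required properties. ∎
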